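# Model Predictive Control with Earned Credit: Dimension-Free Guarantees for Dynamic Resource Allocation and Their Limits

Claude

*Autonomous unpublished manuscript*

This paper asks how much revenue a policy with no model of demand can guarantee in a dynamic allocation problem, when the guarantee must hold on every network. We work in the stochastic fluid model of Ciocan and Farias, with continuous, observable demand rates and in the limit of frequent reoptimization. Suppose the rate at each source is distributed as an unknown nonnegative multiple of a stationary ergodic process $\xi$ with finite mean, with arbitrary dependence across sources. We give a scheme that earns at least a fraction $\mathbb P(\xi_0>0)-o(1)$ of expected clairvoyant revenue as the horizon grows. The error does not depend on the size, prices, or capacities of the network. For positive $\xi$, however volatile, the scheme is therefore asymptotically optimal uniformly over networks. We also prove that no policy has a better asymptotic guarantee, provided that a spell of zero demand always has positive conditional probability of continuing. The scheme values inventory reserved for a source only up to a small multiple of that source's sales to date. Its analysis rests on a sample-path inequality in which each source is charged only for the irregularity of its own demand.

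*Key words:* model predictive control; network revenue management; online packing; ergodic demand; competitive analysis

## 1. Introduction

A seller holds fixed stocks of several resources and faces many streams of demand over a finite horizon. Demand can be served in several ways, each with its own price and resource requirements, and demand that is not served at once is lost. Airline networks and ad exchanges are the standard examples. In both, the streams are numerous and volatile, and their joint behavior is hard to model.

Ciocan and Farias [6] showed that a model is not always needed. Their scheme repeatedly solves a linear program as though current demand rates would persist. With frequent reoptimization it earns at least 0.342 of clairvoyant revenue for a class of truncated Gaussian rates, and at least $1-1/\mathrm e$ for stationary Cox–Ingersoll–Ross (CIR) rates. These guarantees are *dimension-free*: they do not depend on the network. They also leave the dependence across sources unrestricted, since the analysis looks at one source at a time.

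That scheme can, however, lose a constant fraction of revenue to fluctuations that average out over the horizon. The dual methods of Balseiro et al. [4] avoid this loss and are asymptotically optimal for ergodic input. Their bounds require the input as a whole to mix, and they depend on the network. Balseiro et al. describe the two approaches as complementary.

Can one have asymptotic optimality and a dimension-free guarantee together? The natural attempt is to estimate mean demand and then optimize. But in a large network some estimates are always wrong, and the optimizer may select exactly those sources. We show that the answer nevertheless is yes for positive ergodic demand, and that the only obstruction is time spent at zero.

### 1.1. Contributions

All of our guarantees concern divisible demand with continuous, observable rates. Like the main guarantees of [6], they hold as the number of reoptimizations tends to infinity.

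(i) *A scheme that makes no estimates.* Inventory is released at a uniform pace and reserved for individual sources. Unsold reservations are valued only up to a *credit line* equal to $\epsilon$ times the source's sales so far. Each step is a convex quadratic program, and $\epsilon$ is the only tuning parameter.

(ii) *A guarantee on every sample path.* The scheme competes with any plan chosen in hindsight, and the loss on each source depends only on that source's own path (Theorem 3.1). Sources that the plan does not use may be adversarial. Up to a factor $1+\epsilon/2$, the scheme also retains the frequent-reoptimization guarantees of the forecast-free scheme in [6].

(iii) *Uniform asymptotic guarantees.* If each source is distributed as a multiple of an integrable stationary ergodic process $\xi$, the scheme earns at least a fraction $\mathbb P(\xi_0>0)-o(1)$ as the horizon $T$ grows, uniformly over networks and joint laws (Corollary 3.1). For a fixed stationary CIR law, the guarantee thus tends to $1$ in place of $1-1/\mathrm e$. If the CIR processes are driven by Brownian motions of a common filtration, the loss is $O(\ln T/\sqrt T)$.

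(iv) *A matching impossibility result.* If a spell of zero demand always has positive conditional probability of continuing, then $\mathbb P(\xi_0>0)$ is exactly the best asymptotic guarantee (Theorem 5.2). For example, the answer is $1/2$ when $\xi$ is the positive part of a centered Ornstein–Uhlenbeck process. In the hard instances every source either has exactly the law of $\xi$ or is identically zero. Their joint law is not required to be Gaussian or stationary.

(v) *Networks of moderate size.* Such instances must be very large. For any $\xi$ as in (iii), a variant of the scheme is asymptotically optimal whenever the network has $\exp(o(T))$ edges (Corollary 4.1).

### 1.2. Literature review

*Reoptimization.* The closest work is [6]. We take from it the model, the clairvoyant benchmark, and the idea of reducing the analysis to one source at a time by balancing inventory consumption. Bateni et al. [5] study fair allocation in a similarly volatile setting. A different line of work obtains bounded regret on a fixed network; see Jasin and Kumar [12] and, recently, Li and Zhang [14].

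*Online algorithms.* Under random-order arrivals, a competitive ratio near one is attainable once capacities are at least logarithmic in the number of resources, and such a condition is necessary [1, 13]. Argue et al. [2] and Ghuge et al. [9] allow adversarial outliers among the requests. The latter obtain a ratio of $1-\epsilon$ with capacities polylogarithmic in the size of the instance. Faw et al. [8] study allocation from few samples, again with large capacities. Balseiro et al. [4] obtain regret $\tilde O(\sqrt T)$ for rapidly mixing ergodic input with bounded rewards and consumption. These papers handle indivisible requests, which we do not. In the fluid model, our main guarantees need no independence, no joint mixing, and no restriction on the network.

*Queueing control.* Our reservations behave like token buckets, and our analysis is a drift argument in the tradition of Tassiulas and Ephremides [17]. Neely [15] applies such arguments to arbitrary sample paths by comparing over windows, with additive errors that accumulate over the queues. Our new step is to scale each backlog by its own cumulative service, which makes the errors relative to revenue. The resulting growth of credit is reminiscent of slow start in congestion control [11]. Splitting revenue into price levels is a familiar device in online weighted allocation; see, for example, [7].

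*Lower bounds.* Our hard network is a fractional version of the disjoint-block set systems of Babaioff et al. [3]. Using hidden coordinates to detect decisions fitted to observed data is an idea from fingerprinting arguments in adaptive data analysis [10, 16]. Our proof is self-contained.

## 2. Model

**System.** A *network* has $I$ sources, $E$ edges, and $K$ resources with initial stock $x_0\in\mathbb R_+^K$. Edge $e$ is one way of serving source $i(e)$. A unit sold on it earns $p_e>0$ and consumes the $e$th column of a matrix $A\in\mathbb R_+^{K\times E}$. Demand arrives at source $i$ at a rate $\Lambda_{i,t}\ge0$ that is continuous in $t\in[0,T]$. A bar denotes a time average, so $\bar\Lambda_i=\frac1T\int_0^T\Lambda_{i,t}\,dt$.

**Control.** A *policy* $\pi$ chooses nonnegative sales rates on the edges. At time $t$ these are measurable functions of the demand observed on $[0,t]$ and of an independent random seed. The rates at source $i$ sum to at most $\Lambda_{i,t}$, and total consumption may not exceed $x_0$ on any path. We write $J^\pi$ for the revenue. Unlike [6], we let a policy throttle sales between reoptimizations.

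**The benchmark.** For $D\in\mathbb R_+^I$ let
$$\mathrm{LP}(D)=\max\Big\{p^\top y:\ y\ge0,\ Ay\le x_0,\ \sum_{e:i(e)=i}y_e\le D_i\ \ \forall i\Big\}.$$
This function is continuous, nondecreasing, and concave. Every policy satisfies $J^\pi\le J^{\rm UB}\triangleq\mathrm{LP}(T\bar\Lambda)$, which is the revenue of a clairvoyant. If $\mu=\mathbb E[\bar\Lambda]$ is finite, Jensen's inequality gives
$$\mathbb E[J^{\rm UB}]\le \mathrm{LP}(T\mu).\tag{1}$$
For a plan $y$, we write $r_i=\sum_{e:i(e)=i}p_ey_e$ for its revenue from source $i$. A revenue ratio $0/0$ is read as $1$.

### 2.1. A family of demand models

Our sample-path results need no probabilistic assumptions. For the asymptotic results we fix a scalar process $\xi$.

**Assumption 2.1.** *The process $\{\xi_t\}_{t\ge0}$ is nonnegative, stationary, and ergodic, has continuous paths, and satisfies $\mathbb E[\xi_0]=1$.*

Put $\rho(\xi)=\mathbb P(\xi_0>0)$. For a given network, let $\mathcal D_T(\xi)$ be the set of laws of $\Lambda$ under which each path $\Lambda_i$ is distributed as $\mu_i\xi$ on $[0,T]$, for some constant $\mu_i\ge0$. The best dimension-free guarantee is
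$$\Gamma_T(\xi)=\inf_{\text{networks}}\ \sup_{\{\pi_N\}}\ \inf_{\mathbb P\in\mathcal D_T(\xi)}\ \liminf_{N}\frac{\mathbb E[J^{\pi_N}]}{\mathbb E[J^{\rm UB}]}.$$
The supremum is over sequences of policies, to accommodate frequent reoptimization. The policies may depend on the network, on $T$, and on the law of $\xi$. They may not depend on the scales $\mu_i$ or on the joint law.

The next assumption is used only for the impossibility result.

**Assumption 2.2.** *For all $0\le s<t$, almost surely on the event $\{\xi_s=0\}$,*
$$\mathbb P\big(\xi\equiv0\text{ on }[s,t]\ \big|\ \xi_u,\ 0\le u\le s\big)>0.$$

### 2.2. Examples

*Positive rates.* Stationary CIR processes $d\xi_t=\kappa(1-\xi_t)dt+\sigma\sqrt{\xi_t}\,dZ_t$ with $2\kappa>\sigma^2$ satisfy Assumption 2.1. So do normalized exponentials of stationary Ornstein–Uhlenbeck processes. In both cases $\rho(\xi)=1$ and Assumption 2.2 is vacuous.

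*Truncated moving averages.* Let $X_t=\int_{-\infty}^t\phi(t-u)\,dZ_u$, where $Z$ is Brownian motion and $\phi$ is Lipschitz and square integrable with $\phi(0)\ne0$. Suppose $X$ has continuous paths, and let $\xi$ be $(\lambda+X)^+$ normalized to mean one. This is the stationary version of the main example in [6]. Both assumptions hold (Appendix A), and $\rho(\xi)=\Phi(\lambda/\|\phi\|_2)$, where $\Phi$ is the standard normal distribution function.

### 2.3. Two measures of shortfall

For a nonnegative path $f$ on $[0,T]$, a level $u>0$, and an integer $L\ge1$, define
$$\ell(f,u)=\frac1T\int_0^T\Big(1-\frac{f_t}{u}\Big)^+dt,\qquad \ell_L(f,u)=\frac1L\sum_{k=1}^L\Big(1-\frac{\bar f^{(k)}}{u}\Big)^+,$$
where $\bar f^{(k)}$ is the average of $f$ over the $k$th of $L$ equal windows.

Let $J^{{\rm R},N}$ be the revenue of the scheme of [6] with $N$ reoptimizations. In our notation, Theorem 3.1 and Lemma 3.4 of that paper give, for $\mu>0$ and $y$ optimal for $\mathrm{LP}(T\mu)$,
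$$\liminf_N J^{{\rm R},N}\ \ge\ \frac1T\int_0^T\mathrm{LP}(T\Lambda_t)\,dt\ \ge\ \sum_i r_i\big(1-\ell(\Lambda_i,\mu_i)\big).\tag{2}$$
We will essentially replace $\ell(\Lambda_i,\mu_i)$ by $\ell_L(\Lambda_i,\mu_i)+\ell(\Lambda_i,a\mu_i)$, with $a$ small. The first term ignores fluctuations within a window. The second counts only times at which demand nearly vanishes.

## 3. Reoptimization with earned credit

To profit from a peak in demand, a paced scheme must set inventory aside during the preceding trough. That inventory is wasted if the peak never comes. Tying the value of reservations to past sales limits the total cost of such mistakes to a small fraction of revenue, however many sources there are.

### 3.1. The scheme

Fix $\epsilon\in(0,1]$ and $N$, and let $h=T/N$. Period $n\in\{1,\dots,N\}$ is the interval $[(n-1)h,nh)$. Let $\Lambda^N$ be the step path equal to $\Lambda_{(n-1)h}$ on period $n$, and put $d_{i,n}=h\Lambda_{i,(n-1)h}$.

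Rank the edges of each source by decreasing price, breaking ties arbitrarily. *Tier* $e$ consists of $e$ and the edges of the same source ranked above it. For $y\in\mathbb R^E$, let $\hat y_e$ be the sum of $y$ over tier $e$. Let $w_e\ge0$ be $p_e$ minus the price of the next edge at that source, with $w_e=p_e$ for the last edge. Then
$$\sum_{e:i(e)=i}w_e\hat y_e=\sum_{e:i(e)=i}p_ey_e\qquad\text{for every }i.\tag{3}$$

In period $n$ the scheme makes new reservations $y_n\in\mathbb R^E_+$. It then plans sales $s_n\in\mathbb R_+^E$ by matching the demand $d_{i,n}$ to the unsold reservations of source $i$, highest rank first. Let $R_{e,n}$ and $S_{e,n}$ be the cumulative reservations and planned sales in tier $e$, both initially zero. The matching rule gives
$$R_{e,n}=R_{e,n-1}+\hat y_{e,n},\qquad S_{e,n}=\min\{R_{e,n},C_{e,n}\},\qquad C_{e,n}\triangleq S_{e,n-1}+d_{i(e),n}.$$
The *backlog* and the *credit line* of the tier are
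$$Q_{e,n}=R_{e,n}-S_{e,n},\qquad B_{e,n}=\epsilon\,(S_{e,n}+c_{e,n}).$$
The earned-credit scheme takes $c\equiv0$. For use in §4, the lemmas below allow any *advances* $0=c_{e,0}\le c_{e,1}\le\cdots$ such that $c_{e,n}$ is determined by $d_1,\dots,d_n$.

A backlog $Q$ held against a credit line $B$ is given the value
$$\Psi(Q,B)=\min_{0\le\theta\le1}\Big\{(1-\theta)Q+\frac{\theta^2}{2}B\Big\}.\tag{4}$$
This equals $Q-Q^2/(2B)$ if $Q<B$, and $B/2$ otherwise.

**Earned-credit scheme.** In each period $n=1,\dots,N$:

1. Observe $\Lambda_{(n-1)h}$.
2. Choose $y_n$, breaking ties by any measurable rule, to solve
$$\max\ \sum_e w_e\big[S_{e,n}+\Psi(Q_{e,n},B_{e,n})\big]\quad\text{subject to}\quad Ay_n\le x_0/N,\ \ y_n\ge0.\tag{5}$$
3. During the period, sell on edge $e$ at rate $(s_{e,n}/h)\min\{1,\Lambda_{i(e),t}/\Lambda^N_{i(e),t}\}$, or at rate zero if $d_{i(e),n}=0$.

Put $B^*_{e,n}=\epsilon(C_{e,n}+c_{e,n})$. This quantity does not depend on $y_n$, and it equals $B_{e,n}$ whenever $Q_{e,n}>0$. As a function of $R=R_{e,n}$, the bracket in (5) is therefore
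$$\min\{R,C_{e,n}\}+\Psi\big((R-C_{e,n})^+,B^*_{e,n}\big).\tag{6}$$
This function is concave, piecewise quadratic, and eventually constant. Hence (5) attains its maximum and can be written as a convex quadratic program.

Actual sales never exceed planned sales, which never exceed reservations, so the scheme is feasible. Let $J^{{\rm C},N}$ be its revenue, and let $\hat J^N=\sum_ew_eS_{e,N}$ be its planned revenue. By step 3,
$$0\le\hat J^N-J^{{\rm C},N}\le\max_ep_e\sum_i\int_0^T|\Lambda^N_{i,t}-\Lambda_{i,t}|\,dt.\tag{7}$$
The right side tends to zero on every path. The same estimate holds with advances.

### 3.2. Sample-path properties

Define the *discount* $\theta_{e,n}=\min\{1,Q_{e,n}/B^*_{e,n}\}$ if $B^*_{e,n}>0$, and $\theta_{e,n}=1$ otherwise. When discussing a single tier we drop the subscripts $e$ and $i(e)$.

**Lemma 3.1.** *In every period $n$:*

*(i) $\theta_{e,n}$ attains the minimum defining $\Psi(Q_{e,n},B_{e,n})$;*

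*(ii) if $\theta_{e,n}>0$, then $S_{e,n}-S_{e,n-1}=d_{i(e),n}$;*

*(iii) $\sum_ew_e(1-\theta_{e,n})\hat y_{e,n}\ge\sum_ew_e(1-\theta_{e,n})\hat y_e$ for every $y\ge0$ with $Ay\le x_0/N$.*

*Proof.* If $B_n^*=0$, then $d_n$, $S_{n-1}$, $S_n$, and $B_n$ all vanish, so (i) and (ii) hold. In this case (6) is identically zero, and its derivative is $0=1-\theta_n$.

Suppose $B_n^*>0$. If $Q_n=0$, then $\theta_n=0$. If $Q_n>0$, then $S_n=C_n$ and $B_n=B_n^*$. Either way (i) and (ii) hold. Moreover, (6) is continuously differentiable, with derivative $1-\theta_n$ at $R_n$.

Claim (iii) is now the first-order optimality condition for (5). $\square$

The next lemma takes the place of the balancing property of [6].

**Lemma 3.2 (Balancing with credit).** *Let $y^\circ_1,\dots,y^\circ_N\ge0$ each satisfy $Ay^\circ_n\le x_0/N$. Then*
$$\Big(1+\frac\epsilon2\Big)\hat J^N+\frac\epsilon2\sum_ew_ec_{e,N}\ \ge\ \sum_ew_e\sum_{n=1}^N\Big[(1-\theta_{e,n})\hat y^\circ_{e,n}+\theta_{e,n}d_{i(e),n}\Big].$$

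*Proof.* Fix a tier and let $U_n=S_n+\Psi(Q_n,B_n)$. The value $\theta_n$ is optimal in (4) at time $n$ and feasible at time $n-1$. Since $B_n\ge B_{n-1}$,
$$\begin{aligned}U_n-U_{n-1}&\ge (S_n-S_{n-1})+(1-\theta_n)(Q_n-Q_{n-1})\\&=(1-\theta_n)\hat y_n+\theta_n(S_n-S_{n-1})\\&=(1-\theta_n)\hat y_n+\theta_nd_n.\end{aligned}$$
The last step is Lemma 3.1(ii). Multiply by $w_e$, sum over tiers, and use Lemma 3.1(iii) to replace $y_n$ by $y^\circ_n$. Then sum over $n$, noting that $U_0=0$ and $U_N\le S_N+B_N/2$. $\square$

We use two choices of $y^\circ$. First, let $Ny^\circ_n$ be optimal for $\mathrm{LP}(T\Lambda_{(n-1)h})$. Then $\hat y^\circ_{e,n}\le d_{i(e),n}$, so by (3) the right side of Lemma 3.2 is at least
$$\frac1T\int_0^T\mathrm{LP}(T\Lambda^N_t)\,dt.\tag{8}$$

Second, let $y$ be feasible for $\mathrm{LP}(T\mu)$ and take $y^\circ_n=y/N$. Since $\hat y_e\le T\mu_{i(e)}$, the right side is at least
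$$\sum_ew_e\hat y_e(1-\delta_e),\qquad \delta_e\triangleq\frac1T\int_0^T\theta_{e,t}\Big(1-\frac{\Lambda^N_{i(e),t}}{\mu_{i(e)}}\Big)dt.\tag{9}$$
Here and below, a sequence indexed by periods is identified with a step function of time. Sources with $\mu_i=0$ have $r_i=0$ and are omitted from all sums and maxima.

### 3.3. Properties of the discounts

The network affects $\delta_e$ only through the scalar sequence $\theta_e$. We show that, after a start-up phase, this sequence moves too little to track the fluctuations of demand.

For a sequence $\vartheta_1,\dots,\vartheta_N\in[0,1]$, put $\vartheta_0=\vartheta_{N+1}=0$ and $\operatorname{var}(\vartheta)=\sum_{n=1}^{N+1}|\vartheta_n-\vartheta_{n-1}|$.

**Lemma 3.3.** *If a tier has $B_m>0$, then the sequence $\vartheta_n=\theta_n\mathbf 1_{\{n\ge m\}}$ satisfies*
$$\operatorname{var}(\vartheta)\le2+\frac4\epsilon\ln\frac{B_N}{B_m}.$$

*Proof.* For $n\ge m$ we have $\theta_n=\min\{1,Q_n/B_n\}$. Suppose $n>m$ and $\theta_n<\theta_{n-1}$. Then $\theta_n<1$, so
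$$\theta_nB_n=Q_n\ge Q_{n-1}-(S_n-S_{n-1})\ge\theta_{n-1}B_{n-1}-\frac{B_n-B_{n-1}}{\epsilon}.$$
Rearranging,
$$\theta_{n-1}-\theta_n\le\Big(1+\frac1\epsilon\Big)\frac{B_n-B_{n-1}}{B_n}\le\frac2\epsilon\ln\frac{B_n}{B_{n-1}}.$$
The downward steps of $\vartheta$, including the final step to zero, thus total at most $1+(2/\epsilon)\ln(B_N/B_m)$. The upward steps have the same total. $\square$

**Lemma 3.4.** *For any sequence $\vartheta$ in $[0,1]$, any nonnegative integrable path $f$, and any $\mu>0$ and $L\ge1$,*
$$\frac1T\int_0^T\vartheta_t\Big(1-\frac{f_t}{\mu}\Big)dt\le\ell_L(f,\mu)+\frac{\operatorname{var}(\vartheta)}{L}.$$

*Proof.* Let $\vartheta^+$ and $\vartheta^-$ be the largest and smallest values of $\vartheta$ on window $k$. The average of the integrand over that window is at most
$$\vartheta^+-\vartheta^-\bar f^{(k)}/\mu\le(\vartheta^+-\vartheta^-)+(1-\bar f^{(k)}/\mu)^+.$$
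The differences $\vartheta^+-\vartheta^-$, summed over windows, are at most $\operatorname{var}(\vartheta)$. $\square$

Lemma 3.3 is weak while the credit line is tiny. But whenever a tier is discounted, it receives all of its source's demand. It can therefore remain both discounted and short of credit only while demand is nearly zero.

**Lemma 3.5 (Start-up).** *Fix a tier of source $i$ and numbers $a,\mu>0$. Let $n_0$ be the first period with $S_n>a^2\mu T$, or $N+1$ if there is none. Then*
$$\frac1N\sum_{n<n_0}\theta_n\le a+\ell(\Lambda_i^N,a\mu).$$

*Proof.* Let $\mathcal A=\{n<n_0:\theta_n>0\}$. By Lemma 3.1(ii), $\sum_{n\in\mathcal A}d_n\le S_{n_0-1}\le a^2\mu T$. Integrate the inequality
$$1\le\Big(1-\frac{\Lambda^N_{i,t}}{a\mu}\Big)^++\frac{\Lambda^N_{i,t}}{a\mu}$$
over the periods in $\mathcal A$. This gives $h|\mathcal A|\le T\ell(\Lambda^N_i,a\mu)+aT$. $\square$

### 3.4. Performance guarantees

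**Theorem 3.1.** *On every network and every continuous demand path, the earned-credit scheme satisfies*
$$\Big(1+\frac\epsilon2\Big)\liminf_NJ^{{\rm C},N}\ge\frac1T\int_0^T\mathrm{LP}(T\Lambda_t)\,dt.\tag{10}$$
*Moreover, for every $\mu\in\mathbb R^I_+$, every $y$ feasible for $\mathrm{LP}(T\mu)$, every $a>0$, and every integer $L\ge1$,*
$$\Big(1+\frac\epsilon2\Big)\liminf_NJ^{{\rm C},N}\ge\sum_ir_i\left[1-a-\ell(\Lambda_i,a\mu_i)-\ell_L(\Lambda_i,\mu_i)-\frac1L\Big(2+\frac4\epsilon\ln\Big(1+\frac{\bar\Lambda_i}{a^2\mu_i}\Big)\Big)\right].\tag{11}$$

*Proof.* Inequality (10) follows from Lemma 3.2, (8), and (7).

For (11), fix a tier $e$ of source $i$, and split the integral defining $\delta_e$ at the start of the period $n_0$ of Lemma 3.5. The integrand is at most $\theta_{e,t}$, so the earlier part contributes at most $a+\ell(\Lambda_i^N,a\mu_i)$.

If $n_0=N+1$, the later part is empty. Otherwise
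$$\frac{B_N}{B_{n_0}}=\frac{S_N}{S_{n_0}}\le\frac{\bar\Lambda^N_i}{a^2\mu_i}.$$
In both cases, Lemmas 3.3 and 3.4 bound the later part by
$$\ell_L(\Lambda^N_i,\mu_i)+\frac1L\Big(2+\frac4\epsilon\ln\Big(1+\frac{\bar\Lambda^N_i}{a^2\mu_i}\Big)\Big).$$
These bounds depend on $e$ only through $i$. Substitute them in (9) and apply (3). Finally let $N\to\infty$, using (7) and the uniform convergence of $\Lambda^N$ to $\Lambda$. $\square$

The scheme does not use $\mu$, $y$, $a$, or $L$, so all four may be chosen in hindsight. Taking $\mu=\bar\Lambda$ and $y$ optimal compares the scheme with the clairvoyant on each path. Setting $y$ to zero on any set of sources removes them from the bound, whatever their prices and volumes.

Theorems 3.2–3.4 of [6] are proved by bounding the expectation of the integral in (10). They therefore hold for the new scheme up to the factor $1+\epsilon/2$.

**Theorem 3.2.** *For every network, every demand process with $\mu_i=\mathbb E[\bar\Lambda_i]<\infty$ for all $i$, and all $a>0$ and $L\ge1$,*
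$$\liminf_N\frac{\mathbb E[J^{{\rm C},N}]}{\mathbb E[J^{\rm UB}]}\ge1-\frac\epsilon2-a-\max_i\mathbb E\big[\ell(\Lambda_i,a\mu_i)+\ell_L(\Lambda_i,\mu_i)\big]-\frac{2+4\epsilon^{-1}\ln(1+a^{-2})}{L}.$$

*Proof.* We may assume the right side is positive. In (11), take $y$ optimal for $\mathrm{LP}(T\mu)$, so that the $r_i$ are deterministic and sum to $\mathrm{LP}(T\mu)$. Take expectations, using Fatou's lemma on the left and Jensen's inequality for the logarithm. Conclude with (1) and the inequality $(1+\epsilon/2)^{-1}\ge1-\epsilon/2$. $\square$

**Corollary 3.1.** *Let $\xi$ satisfy Assumption 2.1, and take $\epsilon=T^{-1/4}$ for $T\ge1$. There are numbers $\Delta_\xi(T)\to0$, depending only on $T$ and the law of $\xi$, such that for every network and every law in $\mathcal D_T(\xi)$,*
$$\liminf_N\frac{\mathbb E[J^{{\rm C},N}]}{\mathbb E[J^{\rm UB}]}\ge\rho(\xi)-\Delta_\xi(T).$$

*Proof.* Take $a=T^{-1/4}$ and $L=\lceil\sqrt T\rceil$ in Theorem 3.2. The last term there is $O(T^{-1/4}\ln T)$. By stationarity, for every $i$,
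$$\mathbb E[\ell(\Lambda_i,a\mu_i)]=\mathbb E[(1-\xi_0/a)^+],\qquad\mathbb E[\ell_L(\Lambda_i,\mu_i)]=\mathbb E\Big[\Big(1-\frac LT\int_0^{T/L}\xi_t\,dt\Big)^+\Big].$$
The first quantity tends to $1-\rho(\xi)$ by bounded convergence. The second tends to zero by the ergodic theorem. $\square$

### 3.5. The value of credit and the rate of convergence

The improvement over (2) comes from the new scheme and not merely from a sharper analysis. The proofs for this subsection are in Appendix B.

**Proposition 3.1.** *Let $\xi$ satisfy Assumption 2.1. Consider one resource with stock $T$ and two sources, each with a single edge of unit consumption. The first has rate $\xi_t$ and price $1$. The second has constant rate $2$ and price $\eta\in(0,1)$. The scheme of [6] satisfies*
$$\limsup_{T\to\infty}\ \limsup_N\frac{\mathbb E[J^{{\rm R},N}]}{\mathbb E[J^{\rm UB}]}\le\mathbb E[\min\{\xi_0,1\}]+\eta.$$

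If $\ln\xi_0$ is normal with variance $\sigma^2$, this bound equals $2\Phi(-\sigma/2)+\eta$, which can be arbitrarily small. On the same instances, Theorem 3.2 with the parameters of Corollary 3.1 shows that the ratio of the earned-credit scheme tends to one.

When the sources mix with respect to a common filtration, we also obtain a square-root rate up to logarithmic factors, still with no dependence on the network.

**Theorem 3.3.** *Suppose $\Lambda$ is adapted to a filtration $\{\mathcal F_t\}$ and $\mathbb E[\Lambda_{i,t}]=\mu_i<\infty$ for all $i$ and $t$. Suppose also that*
$$\int_0^t(\Lambda_{i,u}-\mu_i)\,du=M_{i,t}+G_{i,t},$$
*where $M_i$ is an $\{\mathcal F_t\}$-martingale and $\mathbb E[\sup_{t\le T}G_{i,t}^2]\le(\tau\mu_i)^2$. Then for every network and every $a>0$,*
$$\liminf_N\frac{\mathbb E[J^{{\rm C},N}]}{\mathbb E[J^{\rm UB}]}\ge1-\frac\epsilon2-a-\max_i\mathbb E[\ell(\Lambda_i,a\mu_i)]-\frac\tau T\Big(2+\frac4\epsilon\ln(3+a^{-2})\Big).$$
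*In particular, let each source be a multiple of a stationary CIR process with fixed parameters $2\kappa>\sigma^2$, driven by arbitrarily correlated $\{\mathcal F_t\}$-Brownian motions. With $\epsilon=\ln T/\sqrt T$, the ratio is at least $1-O(\ln T/\sqrt T)$, where the constant depends only on $\kappa$ and $\sigma$.*

## 4. A scheme that advances credit

The loss $1-\rho(\xi)$ arises during start-up, when a tier has no credit with which to bridge a spell of zero demand. A small advance removes this loss at the cost of a logarithmic dependence on $E$. The advance plays a role similar to that of the initial prices in [9], but it needs no prior estimate of the optimum.

The *advance-credit scheme* is the scheme of §3.1 with
$$c_{e,n}=\frac{V_n}{E\,p_e},\qquad V_n=\mathrm{LP}(d_1+\dots+d_n),\qquad V_0=0.$$
We denote its revenue by $J^{{\rm A},N}$.

**Theorem 4.1.** *On every network and every continuous demand path, and for all $\mu,y,a,L$ as in Theorem 3.1,*
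$$\Big(1+\frac\epsilon2\Big)\liminf_NJ^{{\rm A},N}+\frac{3\epsilon}2J^{\rm UB}\ge\max\Big\{\frac1T\int_0^T\mathrm{LP}(T\Lambda_t)\,dt,\ \sum_ir_i\big[1-\ell_L(\Lambda_i,\mu_i)-\min\{\alpha,\alpha_i\}\big]\Big\},$$
*where*
$$\alpha=\frac4L\Big(1+\frac1\epsilon\ln\frac{2E}\epsilon\Big),\qquad \alpha_i=a+\ell(\Lambda_i,a\mu_i)+\frac4L\Big(1+\frac1\epsilon\ln\Big(\frac1\epsilon+\frac{\bar\Lambda_i}{a^2\mu_i}\Big)\Big).$$

*Proof.* Since $w_e\le p_e$, we have $\sum_ew_ec_{e,N}\le V_N$. Also $V_N\to J^{\rm UB}$. The first bound thus follows from Lemma 3.2, (8), and (7).

For the second, let $n_1$ be the first period with $V_n>\epsilon V_N$, or $N+1$ if there is none. Put
$$F_i=\min\Big\{1,\ \frac{1}{T\mu_i}\sum_{n<n_1}d_{i,n}\Big\}.$$
The plan with components $F_{i(e)}y_e$ is feasible for the program defining $V_{n_1-1}$. Hence
$$\sum_ir_iF_i\le\epsilon V_N.\tag{12}$$

Fix a tier $e$ of source $i$ and an index $m\ge n_1$, and let $\vartheta_n=\mathbf 1_{\{n<n_1\}}+\theta_n\mathbf 1_{\{n\ge m\}}$. Before period $n_1$, bound the integrand of $\delta_e$ by $1=(1-\Lambda^N_{i,t}/\mu_i)+\Lambda^N_{i,t}/\mu_i$. Lemma 3.4, together with the trivial bound $\delta_e\le1$, then gives
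$$\delta_e\le F_i+\frac1N\sum_{n_1\le n<m}\theta_n+\ell_L(\Lambda_i^N,\mu_i)+\frac{\operatorname{var}(\vartheta)}L.\tag{13}$$
If $m=N+1$, then $\operatorname{var}(\vartheta)\le2$. Otherwise Lemma 3.3 gives $\operatorname{var}(\vartheta)\le4+(4/\epsilon)\ln(B_N/B_m)$. We consider two choices of $m$, and bound $B_N/B_m$ in each when $m\le N$.

Take $m=n_1$, so that the sum in (13) is empty. Planned sales are feasible for the program defining $V_N$, so $p_eS_N\le V_N$ and $B_N\le2\epsilon V_N/p_e$. Since $B_m\ge\epsilon^2V_N/(Ep_e)$, we get $B_N/B_m\le2E/\epsilon$.

Alternatively, take $m=\max\{n_0,n_1\}$, with $n_0$ as in Lemma 3.5. The sum in (13) is at most $a+\ell(\Lambda^N_i,a\mu_i)$, and
$$\frac{B_N}{B_m}\le\max\Big\{\frac{S_N}{S_m},\frac{c_N}{c_m}\Big\}\le\frac{\bar\Lambda_i^N}{a^2\mu_i}+\frac1\epsilon.$$

Substitute the better of the two bounds in (9), apply (3) and (12), and let $N\to\infty$. $\square$

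**Corollary 4.1.** *Let $\xi$ satisfy Assumption 2.1. Consider any sequence of networks with $T\to\infty$ and $\ln E=o(T)$, and take $\epsilon=(\ln(2ET)/T)^{1/3}$. Then $\liminf_N\mathbb E[J^{{\rm A},N}]/\mathbb E[J^{\rm UB}]$ tends to one, uniformly over $\mathcal D_T(\xi)$.*

*Proof.* For large $T$ we have $T^{-1/3}\le\epsilon\le1$, and $\epsilon\to0$. With $L=\lceil\epsilon T\rceil$, we get $\alpha\le4/(\epsilon T)+4\epsilon\to0$ and $T/L\to\infty$. Take expectations in Theorem 4.1, as in the proofs of Theorem 3.2 and Corollary 3.1. $\square$

## 5. A matching impossibility result

We now show that, on unrestricted networks, no policy avoids the loss $1-\rho(\xi)$. Throughout this section $\xi$ satisfies Assumptions 2.1 and 2.2. Write $\rho=\rho(\xi)$ and $P_T=\mathbb P(\int_0^T\xi_t\,dt>0)$. By continuity, $P_T\ge\rho>0$.

**Theorem 5.1.** *Let $\xi$ satisfy Assumptions 2.1 and 2.2. For every $T>0$ and $\eta\in(0,1)$, there are a network and a finite set of laws in $\mathcal D_T(\xi)$ such that every policy satisfies*
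$$\frac{\mathbb E[J^\pi]}{\mathbb E[J^{\rm UB}]}\le\frac{\rho+6\eta}{(1-\eta)^3P_T}$$
*under at least one of these laws. The network has one edge per source, unit prices, equal stocks, and a zero–one matrix $A$. All scales $\mu_i$ lie in $\{0,1\}$.*

The claim is trivial if $\rho=1$, so assume $\rho<1$. The network will consist of blocks of sources indexed by words. One unknown word is correct, and demand reveals all but a few of its letters. Whichever promising blocks a policy invests in, most of that investment fails the next test on the hidden letters. The idle sources of a failed block then stay idle forever. Any fixed block is affected so rarely that the effect can be absorbed into the law of $\xi$.

### 5.1. Prolonging a spell of zero demand

**Lemma 5.1.** *As $h\downarrow0$, $\mathbb P(\xi\equiv0\text{ on }[0,h])\to1-\rho$.*

*Proof.* Let $\zeta=\sup\{t\le T:\xi_t>0\}$, with $\sup\emptyset=0$. Choose $s\in(0,T)$ with $\mathbb P(\zeta=s)=0$. Consider the event that $\xi_s=0$ but $\xi$ vanishes on no interval $[s-h,s]$ with $h>0$. This event is determined by the path on $[0,s]$. Its intersection with $\{\xi\equiv0\text{ on }[s,T]\}$ lies in $\{\zeta=s\}$, so Assumption 2.2 forces it to be null. Thus $\mathbb P(\xi\equiv0\text{ on }[s-h,s])\to1-\rho$, and stationarity gives the claim. $\square$

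Choose $L\ge2$ with $\mathbb P(\xi\equiv0\text{ on }[0,T/L])\ge1-\rho-\eta$, and let $t_k=kT/L$. For $1\le k<L$, let $g_k$ be a measurable function of the path on $[0,t_k]$ such that
$$g_k(\xi)=\mathbb P\big(\xi\equiv0\text{ on }[t_k,T]\ \big|\ \xi_t,\ 0\le t\le t_k\big),$$
and put $g_L\equiv1$. By Assumption 2.2 and $\rho<1$, there is $\gamma\in(0,1]$ with
$$\mathbb P(\xi\equiv0\text{ on }[0,T])\ge\gamma,\qquad\mathbb P\big(\xi_{t_k}=0,\ g_k(\xi)<\gamma\big)\le\eta\quad(1\le k\le L).$$

For a path $f$, define $\operatorname{cut}_kf$ as follows. If $f_{t_k}=0$ and $g_k(f)\ge\gamma$, replace $f$ by zero on $[t_k,T]$. Otherwise leave it unchanged. This operation preserves continuity and never alters the path on $[0,t_k]$. In particular, $\operatorname{cut}_L$ is the identity.

Call $f$ *quiet at $k$* if it vanishes on $[t_{k-1},t_k]$ and $g_k(f)\ge\gamma$. In that case $\operatorname{cut}_kf$ vanishes on $[t_{k-1},T]$. Our choices give
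$$\mathbb P(\xi\text{ is not quiet at }k)\le\rho+2\eta.\tag{14}$$

Let $\nu$ be the law of $\xi$ on $[0,T]$.

**Lemma 5.2.** *The law of $\operatorname{cut}_k\xi$ and the point mass at the zero path are each at most $\nu/\gamma$, as measures.*

*Proof.* The claim for the point mass is the first condition on $\gamma$, and the case $k=L$ is trivial. For $k<L$, let $\mathcal E=\{\xi_{t_k}=0,\ g_k(\xi)\ge\gamma\}$ and let $\mathcal B$ be a Borel set of paths. The event $\mathcal E\cap\{\operatorname{cut}_k\xi\in\mathcal B\}$ is determined by the path on $[0,t_k]$. Hence
$$\gamma\,\mathbb P(\mathcal E,\ \operatorname{cut}_k\xi\in\mathcal B)\le\mathbb P(\mathcal E,\ \operatorname{cut}_k\xi\in\mathcal B,\ \xi\equiv0\text{ on }[t_k,T])\le\mathbb P(\mathcal E,\ \xi\in\mathcal B).$$
Outside $\mathcal E$ we have $\operatorname{cut}_k\xi=\xi$, and the claim follows. $\square$

### 5.2. The network and the demand laws

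Choose positive integers $b$, $M$, and $m$, in that order, so that
$$L(1-\eta)^b\le\frac{\eta\gamma}2,\qquad\frac{Lb}M\le\eta,\qquad\frac{Lb}m\le\frac{\eta\gamma}2,\qquad\frac L{\sqrt m}\le\eta.\tag{15}$$
Choose $x>0$ so small that $\mathbb E[\min\{\int_0^T\xi_t\,dt,\ x\}]\ge(1-\eta)xP_T$.

**The network.** Write $[m]=\{1,\dots,m\}$. A *word* is an element $v\in[M]^m$. There is a source $(j,v)$ for every position $j\in[m]$ and word $v$, with one edge of price $1$. For every map $\varphi:[M]^m\to[m]$ there is a resource with stock $x$, consumed at unit rate by exactly the sources $(\varphi(v),v)$. Total sales $s$ therefore respect the stocks if and only if
$$\sum_v\max_js_{j,v}\le x.\tag{16}$$
In particular, revenue never exceeds $mx$.

**Provisional laws.** For each word $u$, define a law $\mathbb P'_u$ as follows. Draw independent copies $\xi^1,\dots,\xi^m$ of $\xi$. Independently, draw a uniformly random sequence $H_1,\dots,H_{L-1}$ of disjoint $b$-element subsets of $[m]$, and let $H$ be their union.

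A word $v$ is *eligible* if it agrees with $u$ in at least $\eta m$ positions outside $H$. It *passes test $k$* if it agrees with $u$ in at least one position of $H_k$. If $v$ is eligible and fails some test, let $k(v)$ be the first test it fails. Otherwise let $k(v)=L$. Set
$$\Lambda_{(j,v)}=\begin{cases}\operatorname{cut}_{k(v)}\xi^j&\text{if }j\notin H\text{ and }v_j=u_j,\\0&\text{otherwise.}\end{cases}$$

**Lemma 5.3.** *For every $u$ there is a law $\mathbb P''_u$ such that $\mathbb P_u=(\mathbb P'_u+\eta\mathbb P''_u)/(1+\eta)$ belongs to $\mathcal D_T(\xi)$, with scales $\mu_{(j,v)}=\mathbf 1_{\{v_j=u_j\}}$.*

*Proof.* Fix $(j,v)$ with $v_j=u_j$. The event $j\in H$ has probability at most $Lb/m$.

If $v$ agrees with $u$ in fewer than $\eta m$ positions, it is never eligible. Otherwise it fails each test with probability at most $(1-\eta)^b$, because each $H_k$ is a uniform $b$-element subset. In both cases, $k(v)<L$ has probability at most $L(1-\eta)^b$.

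By (15), the event that $j\in H$ or $k(v)<L$ has probability at most $\eta\gamma$. The sets $H_k$ are independent of $\xi^j$, so Lemma 5.2 shows that the law $\nu'_{j,v}$ of $\Lambda_{(j,v)}$ under $\mathbb P'_u$ is at most $(1+\eta)\nu$. Therefore
$$\nu''_{j,v}=\frac{(1+\eta)\nu-\nu'_{j,v}}{\eta}$$
is a probability measure. Under $\mathbb P''_u$, draw the sources with $v_j=u_j$ independently from these measures, and set all others to zero. The mixture $\mathbb P_u$ then has the required marginals. $\square$

### 5.3. Performance analysis

**Lemma 5.4.** *If $u$ is uniformly random and demand is drawn from $\mathbb P'_u$, then every policy has expected revenue at most $(\rho+5\eta)mx$.*

*Proof.* Let $z_v(t)$ be the largest cumulative sale by time $t$ among the sources $(j,v)$, $j\in[m]$, divided by $x$. Each $z_v$ is nondecreasing and starts at zero. By (16), $\sum_vz_v(T)\le1$.

Let $W$ be the maximum over $k\in[L]$ of the fraction of the paths $\xi^1,\dots,\xi^m$ that are not quiet at $k$. Each of these $L$ fractions has standard deviation at most $1/\sqrt m$. So (14) and (15) give $\mathbb E[W]\le\rho+3\eta$.

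An ineligible word has fewer than $\eta m$ sources with any demand, so it earns at most $\eta mx\,z_v(T)$.

Consider an eligible word $v$. If $\xi^j$ is quiet at $k(v)$, then source $(j,v)$ has no demand after $t_{k(v)-1}$, and it sells at most $x\,z_v(t_{k(v)-1})$. There are at most $Wm$ other sources in the block, and each sells at most $x\,z_v(T)$. Furthermore, if $k(v)\ge2$, then $v$ passes test $k(v)-1$.

Summing over words gives
$$\frac{J^\pi}{mx}\le\eta+W+\sum_{k=1}^{L-1}\sum_vz_v(t_k)\,\mathbf 1_{\{v\text{ passes test }k\}}.\tag{17}$$

Fix $k<L$. Condition on the policy's seed, the paths $\xi^j$, the sets $H_1,\dots,H_{L-1}$, and the letters of $u$ outside $H_k$. These data determine eligibility and the outcomes of tests $1,\dots,k-1$. They therefore determine all demand on $[0,t_k]$, and hence every $z_v(t_k)$.

The letters of $u$ in $H_k$ remain uniform under this conditioning. So each word passes test $k$ with conditional probability at most $b/M$. The double sum in (17) thus has expectation at most $Lb/M\le\eta$. $\square$

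*Proof of Theorem 5.1.* Fix a policy. By Lemma 5.4, there is a word $u$ for which its expected revenue under $\mathbb P'_u$ is at most $(\rho+5\eta)mx$. Revenue never exceeds $mx$, so its expected revenue under $\mathbb P_u$ is at most $(\rho+6\eta)mx$.

Under $\mathbb P'_u$, the word $u$ passes every test. Hence $\Lambda_{(j,u)}=\xi^j$ for each of the at least $(1-\eta)m$ positions $j\notin H$. By (16), a clairvoyant can sell $\min\{\int_0^T\xi^j_t\,dt,\ x\}$ to all of these sources simultaneously. Thus $\mathbb E[J^{\rm UB}]$ is at least $(1-\eta)^2mxP_T$ under $\mathbb P'_u$, and at least $(1-\eta)^3mxP_T$ under $\mathbb P_u$. $\square$

Combining the two directions gives the exact value.

**Theorem 5.2.** *If $\xi$ satisfies Assumptions 2.1 and 2.2, then*
$$\lim_{T\to\infty}\Gamma_T(\xi)=\mathbb P(\xi_0>0).$$
*The limit is attained by the earned-credit scheme with $\epsilon=T^{-1/4}$, which does not use the law of $\xi$.*

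*Proof.* Corollary 3.1 gives $\liminf_T\Gamma_T(\xi)\ge\rho$.

For the converse, take the network of Theorem 5.1 and any sequence of policies. The set of laws is finite, so one law satisfies the bound of that theorem for infinitely many members of the sequence. Letting $\eta\downarrow0$ gives $\Gamma_T(\xi)\le\rho/P_T$. Finally, $P_T\to1$ by the ergodic theorem. $\square$

**Remark 5.1.** Suppose the scales $\mu$ were known, and let $y$ solve $\mathrm{LP}(T\mu)$. One could send a fraction $y_e/(T\mu_i)$ of the demand at source $i$ along each of its edges $e$, until cumulative demand there reaches $T\mu_i$. This earns $\mathbb E[\min\{\bar\xi,1\}]\,\mathrm{LP}(T\mu)$, so its ratio tends to one uniformly over networks. The gap $1-\rho(\xi)$ is therefore due entirely to not knowing the means, even though any single mean can be estimated consistently from a vanishing fraction of the horizon.

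## 6. Conclusion

In the fluid model, positive ergodic demand can be served asymptotically optimally without a model, uniformly over all networks and all dependence across sources. When demand can vanish and spells of zero demand can persist, the best uniform guarantee is exactly the fraction of time that demand is present. Three questions remain open.

(i) *Restricted dependence.* Our hard instances prescribe the law of each source but use an elaborate joint law. We do not know the value when the sources must be truncations of a jointly Gaussian process.

(ii) *Reoptimization frequency.* The discretization error (7) depends on the network. We have not determined how many reoptimizations the guarantees require.

(iii) *Seasonality.* Demand with different slow trends at different sources contributes to $\ell_L$, and our bounds charge for it. It would be useful to combine earned credit with forecasts of those trends.

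## Appendix A. Proof for §2.2

The moving average $X$ is stationary and Gaussian with covariance tending to zero. It is therefore ergodic, and Assumption 2.1 holds.

For Assumption 2.2, fix $s<t$ and put $\tilde Z_v=Z_v-Z_s$. On $[s,t]$ write $X=g+Y$, where
$$Y_v=\int_s^v\phi(v-u)\,dZ_u=\phi(0)\tilde Z_v+\int_s^v\phi'(v-u)\tilde Z_u\,du.$$
The path $g$ is continuous and is determined by the increments of $Z$ up to time $s$. The path $Y$ is independent of those increments.

Since $\phi(0)\neq0$ and $\phi'$ is bounded, the map $\tilde Z\mapsto Y$ is a Volterra operator of the second kind. It is thus a homeomorphism of the space of continuous functions on $[s,t]$ that vanish at $s$. Wiener measure has full support in this space, and hence so does the law of $Y$.

Almost surely on $\{\xi_s=0\}$ we have $\lambda+g_s<0$. The set of paths $Y$ with $\lambda+g+Y<0$ on $[s,t]$ is then open and nonempty, so it has positive probability given the increments of $Z$ up to time $s$. Conditioning down to the history of $\xi$ gives Assumption 2.2. $\square$

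## Appendix B. Proofs for §3.5

*Proof of Proposition 3.1.* At time $nh$, the scheme of [6] computes $\beta_n=x_{nh}/(T-nh)$, where $x_{nh}$ is the remaining stock. It chooses acceptance fractions that maximize the revenue rate at current demand, subject to a consumption rate of at most $\beta_n$. It holds these fractions for one period.

While $\beta_n\le2$, the plan consumes at rate exactly $\beta_n$, of which $\min\{\xi_{nh},\beta_n\}$ goes to the first source. Let $\omega_N$ be the largest oscillation of $\xi$ over a period. As long as stock remains, actual and planned consumption in a period differ by at most $h\omega_N$. Hence
$$|\beta_{n+1}-\beta_n|\le\frac{h\omega_N}{T-(n+1)h}.$$
Fix $\delta\in(0,T)$. Since $\beta_0=1$ and $\omega_N\to0$, induction shows that $\beta_n\to1$ uniformly over $nh\le T-\delta$. In particular, the stock left at time $T-\delta$ tends to $\delta$. It follows that
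$$\limsup_NJ^{{\rm R},N}\le\int_0^T\min\{\xi_t,1\}\,dt+\eta T+\delta.$$
Let $\delta\downarrow0$ and take expectations, using $J^{{\rm R},N}\le T$ to apply the reverse Fatou lemma. The claim follows because $\mathbb E[J^{\rm UB}]\ge T\,\mathbb E[\min\{\bar\xi,1\}]=T(1-o(1))$. $\square$

*Proof of Theorem 3.3.* Take $y$ optimal for $\mathrm{LP}(T\mu)$ in (9). Fix a tier of source $i$, and let $\vartheta_n=\theta_n\mathbf 1_{\{n\ge n_0\}}$, with $n_0$ as in Lemma 3.5. That lemma gives
$$\delta_e\le a+\ell(\Lambda^N_i,a\mu_i)+\frac1{T\mu_i}\int_0^T|\Lambda^N_{i,t}-\Lambda_{i,t}|\,dt-\frac1{T\mu_i}\int_0^T\vartheta_t(\Lambda_{i,t}-\mu_i)\,dt.$$
The variables $\Lambda^N_{i,t}$ converge almost surely to $\Lambda_{i,t}$ and have the same mean. By Scheffé's lemma and bounded convergence, the third term tends to zero in expectation. So does the error in (7).

Since $\{n\ge n_0\}=\{S_n>a^2\mu_iT\}$, each $\vartheta_n$ is $\mathcal F_{(n-1)h}$-measurable. The martingale part of the last integral therefore has mean zero. By summation by parts, the remaining part is at most $\operatorname{var}(\vartheta)\sup_t|G_{i,t}|$ in absolute value. By Lemma 3.3,
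$$\operatorname{var}(\vartheta)\le2+\frac4\epsilon\ln\Big(3+\frac{\bar\Lambda_i^N}{a^2\mu_i}\Big).$$
The function $(\ln x)^2$ is concave on $[3,\infty)$, so the $L^2$ norm of this bound is at most $2+4\epsilon^{-1}\ln(3+a^{-2})$. The Cauchy–Schwarz inequality now gives
$$\limsup_N\mathbb E[\delta_e]\le a+\mathbb E[\ell(\Lambda_i,a\mu_i)]+\frac\tau T\Big(2+\frac4\epsilon\ln(3+a^{-2})\Big).$$
Lemma 3.2, (9), and (1) yield the first claim.

For a CIR process,
$$\int_0^t(\xi_u-1)\,du=\frac\sigma\kappa\int_0^t\sqrt{\xi_u}\,dZ_u+\frac{\xi_0-\xi_t}\kappa.$$
The stochastic integral is a martingale because $\mathbb E[\xi_u]=1$.

Fix $0<c<2\kappa/\sigma^2$. The stationary gamma law has $\mathbb E[\exp(c\xi_0)]<\infty$, and the generator applied to $\exp(cx)$ is bounded above by a constant $C\ge0$. So $\exp(c\xi_t)+C(T-t)$ is a nonnegative supermartingale on $[0,T]$, and
$$\mathbb P\Big(\sup_{t\le T}\xi_t\ge x\Big)\le\big(\mathbb E[\exp(c\xi_0)]+CT\big)\exp(-cx).$$
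Thus we may take $\tau=O(\ln T)$. The stationary density is bounded, so $\mathbb E[\ell(\Lambda_i,a\mu_i)]=O(a)$. Taking $a=1/T$ and $\epsilon=\ln T/\sqrt T$ completes the proof. $\square$
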